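# Hard Fairness in Every Window for Bandit Scheduling of Concurrent Transmissions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fair bandit schedulers for shared spectrum promise each of $N$ links a minimum fraction of the slots while learning which of $K$ concurrent transmitting sets to use. The promise holds only on average, and the realized shortfall can grow with the horizon $T$. We give a scheduler under which, on every sample path and in every window of $w$ slots, each link falls short of its quota by $O(\sqrt{\min(w,N)\log N})$ transmissions. The bound is independent of $T$ and $K$, and it holds for all feasible quotas, including those with no slack. The normalized regret is $O(\sqrt{KT\log(NK)})$ plus a term independent of $T$, for both total and max-min throughput. The shortfall is optimal up to a constant for $\log N\le w\le N^{0.99}$, and up to $\sqrt{\log N}$ for all longer windows, even among schedulers that know the channel. We also show that, for every family of transmitting sets, one determinant characterizes the shortfall compatible with low regret, up to logarithmic factors.**

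***Index Terms*—Spectrum sharing, multi-armed bandit, fairness, real-time scheduling, discrepancy.**

## I. Introduction

Interference cancellation lets links from different networks use the same band simultaneously. The scheduler then chooses a concurrent transmitting set (CTS) in each slot. It must learn the quality of each CTS from acknowledgements while giving every link its share of airtime.

Guo, Zhang, Li and Krunz [1], [2] model this task as a fair probabilistic bandit. Their EFP-MAB algorithm draws each CTS from a distribution that contains link $a$ with probability at least $d_a$. Real-time traffic, however, depends on the slots actually granted. With two mutually exclusive links and quotas $1/2$, EFP-MAB tosses a fair coin. One link falls about $\sqrt T$ slots behind, and some service gaps last about $\log_2T$ slots.

We ask how closely a learning scheduler can keep the promise with certainty and in every window. Concurrency makes this difficult in two ways. First, CTSs overlap, so rounding each one separately can leave a link about $K$ slots short, and $K$ can be $2^N-1$. Second, a transmission cannot be withdrawn. When the quotas have no slack, one premature use of a rare CTS may take a very long time to offset. By then, the learner may have abandoned the policy that would offset it.

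### A. Contributions

(1) We give a polynomial-time scheduler with shortfall $O(\sqrt{\min(w,N)\log N})$ in every window of length $w$. For large $T$, its regret bound is at least as good as that of EFP-MAB (Theorem 1).

(2) We prove a lower bound of $\Omega(\sqrt{w\log(N/w)})$ that applies to every schedule (Theorem 3). The optimal shortfall over all windows is therefore $\sqrt N$, up to a factor $\sqrt{\log N}$.

(3) We associate a determinant $\rho$ with every CTS family. Shortfall $O(\rho\log N\log T)$ permits square-root regret (Theorem 2), whereas shortfall at most $\rho/2-2$ can force linear regret (Theorem 4).

The main device is to treat each rounding error as a loan. An error on a CTS of planned mass $2^{-\ell}$ is cancelled by replaying a fair plan $2^\ell$ times. We do this $\ell$ epochs later, when the replay has become affordable. The total error from such rare CTSs is small enough to wait that long.

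## II. Related Work

Patil et al. [3] enforce minimum selection fractions deterministically at all times, but they serve one arm per slot. For combinatorial actions, Li, Liu and Ji [4] meet long-run fractions using virtual queues. Liu et al. [5] obtain zero expected cumulative violation after an initial period, with bounds that depend on the slack in the constraints (Slater's condition). Wu and Li [6] also control the average regularity of service. The works [4]–[6] cover features that we do not, such as random availability or unknown constraints. To our knowledge, no earlier learner for general CTS families has a sure, every-window guarantee independent of $T$, $K$ and the slack.

Ordering a known list of transmissions is an instance of the Steinitz problem. Classical bounds are $O(N)$ [7] and, for a list of length $T\ge N$, $O(\sqrt{N\log T})$ [8]. Discrepancy methods are also used in recent work on offline fair allocation [9]. These results require the input in advance. We prove the special ordering bounds that we need and claim no new bound for the general Steinitz problem.

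We borrow Spencer's hyperbolic cosine potential [10], vertex arguments in the style of [7], barycentric spanners [11], and the volume argument of Lovász, Spencer and Vesztergombi [12]. The estimation step adapts the logarithmic barrier and epoch induction used for contextual bandits [13], [14].

## III. System Model and Problem Formulation

### A. System Model

There are $N\ge2$ links and a family $\mathcal F$ of $K$ nonempty CTSs, each with at most $m$ links. In slot $t$ the scheduler selects $A_t\in\mathcal F$ and observes rewards $r(A_t,a,t)\in[0,1]$, which vanish for $a\notin A_t$. Given $A_t=A$, the reward vector is independent of the past and has a fixed unknown law with means $g(A,a)$. As in [1], $T$ is known.

The quotas $d_a\ge0$ define the set of fair distributions on $\mathcal F$,
$$\mathcal P=\Big\{p:\ \sum_{A\ni a}p_A\ge d_a\ \text{ for all }a\Big\}.$$
We assume only that $\mathcal P$ is nonempty. Our algorithms discard any CTS whose probability is zero throughout $\mathcal P$.

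Put $\nu=N+1$. Let $V$ be the $\nu\times K$ matrix whose column for $A$ is a $1$ followed by the indicator vector of $A$. The letters $C$ and $c$ denote positive absolute constants.

### B. Problem Formulation

*1) Hard fairness:* The *lag* of a realized schedule is
$$\Lambda(w)=\max_a\ \max_{|I|\le w}\Big(d_a|I|-\#\{t\in I:a\in A_t\}\Big),$$
where $I$ ranges over intervals of slots, including the empty interval.

*2) Regret:* For $y\in\mathbb R^K$, let $U$ be one of
$$U_{\rm sum}(y)=\frac1m\sum_a\sum_Ay_A\,g(A,a),\qquad U_{\min}(y)=\min_a\sum_Ay_A\,g(A,a).$$
Both are concave, positively homogeneous and $1$-Lipschitz in $\ell_1$. Let $p^*$ maximize $U$ on $\mathcal P$. The regret $R_T$ is $TU(p^*)$ minus, respectively,
$$\frac1m\sum_{t,a}r(A_t,a,t)\qquad\text{or}\qquad\min_a\sum_tr(A_t,a,t).$$

For $U_{\rm sum}$, the expected regret of **Opt-cons** in [1] equals $m\,\mathbb E[R_T]$. For $U_{\min}$ and $d=0$, the expected regret of **Opt-min** is at most $\mathbb E[R_T]$. We also allow the max-min objective and quotas together.

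If $X_A$ counts the uses of $A$, the standard bound on the maximum of $N$ martingales with bounded increments gives
$$\mathbb E[R_T]\le TU(p^*)-\mathbb E[U(X)]+\sqrt{2T\log N}.\tag{1}$$

## IV. Hard-Fair Multi-armed Bandit Algorithm

Fix $\varepsilon\in(0,1]$ and put $\kappa=\lceil2/\varepsilon\rceil$. Let $J$ be the least power of two exceeding $K^{1/\kappa}$, and set
$$H=(4\nu+10)J,\qquad \sigma=\sqrt{\nu\log2\nu},\qquad n_0=N+48\sigma,\qquad \beta=\log(2NK).$$

There are $L$ epochs, with real size parameters $n_j=512^{j-1}n_1$. Choose $L$ and $n_1\in[n_0,1024n_0]$ so that
$$\sum_{j=1}^Lc_jn_j=T+n_0,\qquad c_j=\frac{3+2\cdot6^{L-j}}5\le6^{L-j}.\tag{2}$$
The sum lies between $n_L$ and $2n_L$, so the largest $L$ giving $n_1\ge n_0$ works. For $j\ge1$, put
$$\gamma_j=\sqrt{\beta/(Kn_j)}+8H/n_j .$$

**Algorithm 1: Hard-Fair MAB (HF-MAB).** Start with $\hat U_0=0$ and $\gamma_0=1$. For $j=1,\dots,L$, do the following, stopping after $T$ slots.

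1. **Learn.** Let $p_j$ maximize $\hat U_{j-1}(p)+\gamma_{j-1}\sum_A\log p_A$ over $\mathcal P$.

2. **Plan.** Using vectors stored in Steps 3 and 4, form the replay, the loans now due, and the plan:
$$b_j=\sum_{\ell=1}^{j-1}2^\ell f_{j-\ell},\qquad q_j=\sum_{\ell=1}^{j-1}u_{j-\ell,\ell},\qquad y_j=n_jp_j+b_j-q_j .$$

3. **Consolidate.** Give coordinate $A$ the interval $[0,H]$ if $y_{j,A}<H$, and $[\lfloor y_{j,A}\rfloor,\lceil y_{j,A}\rceil]$ otherwise. Let $y'_j$ be a vertex of the intersection of this box with $\{y:Vy=Vy_j\}$. Store $f_j=y'_j+b_j+q_j$.

4. **Round.** The *level* of a non-integer coordinate is the least $\ell\ge1$ with $y'_{j,A}\ge2^{-\ell}$. Round each level separately by Lemma 1(b), and store the change as $u_{j,\ell}$. Put $x_j=y'_j+\sum_\ell u_{j,\ell}$.

5. **Order.** Arrange the transmissions counted by $x_j$. Use Lemma 3 for coordinates at least $H$, use Lemma 2 for the others, and merge the results.

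6. **Shuffle.** Cut this list into blocks with lengths in $[N,2N)$. Permute each block at random until it passes test (10).

7. **Transmit** the list. Let $\hat U_j$ be $U$ evaluated with this epoch's empirical means, using zero for unplayed CTSs.

### A. Performance Analysis for Arbitrary Families

**Theorem 1.** *For every family and all feasible quotas, HF-MAB satisfies, on every sample path and for every $w$,*
$$\Lambda(w)\le C\varepsilon^{-1}\sqrt{\min(w,N)\log N}.$$
*For either objective,*
$$\mathbb E[R_T]\le C\sqrt{KT\log(NK)}+CN^2K^{1+\varepsilon}.$$

*Remark 1:* For $T\ge N^4K^{1+2\varepsilon}$, the **Opt-cons** regret is $O(m\sqrt{KT\log(NK)})$, compared with $O(N\sqrt{KT\log T})$ in [1]. A dependence of order $\sqrt{KT}$ is unavoidable even without quotas. For fixed $\varepsilon$, link $a$ never waits more than
$$O\big(\min\{d_a^{-2}\log N,\ d_a^{-1}\sqrt{N\log N}\}\big)$$
slots. The proof of Theorem 1 is in Section VII-C.

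### B. Performance Analysis for a Given Family

Define the determinant bound of [12],
$$\rho=\max_k\ \max\big\{|\det B|^{1/k}:B\text{ is a }k\times k\text{ submatrix of }V\big\}.$$

**Theorem 2.** *For $T\ge\max(K,2)$, all feasible quotas and either objective, there is a learner with*
$$\Lambda(T)\le C\rho\log N\log T\ \text{ on every sample path},\qquad \mathbb E[R_T]\le C\sqrt{KT\log(NK)}.$$

*Remark 2:* Hadamard's inequality gives $\rho\le\sqrt{m+1}$, so small CTSs permit a much smaller lag. We make no running-time claim for this variant. The proof is in Section VII-D.

### C. Analysis of Computational Complexity

We count real arithmetic operations and treat convex programs as solved exactly. HF-MAB solves $O(\log T)$ learning programs in total, whereas EFP-MAB solves a linear program in every slot. For fixed $\varepsilon$, the linear algebra costs $\mathrm{poly}(N,K)$ per epoch.

Each transmission belongs to exactly one call of Lemma 2, on $O(N)$ distinct CTSs. These calls and the shuffles cost $O(N^3)$ expected operations per planned slot. This cost is amortized over the epoch and does not depend on $K$.

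## V. Lower Bounds

**Theorem 3.** *For every integer $w$ with $\log N\le w\le cN$, there are at most $2w$ CTSs and feasible quotas such that any $w$ consecutive transmissions leave some link at least $c\sqrt{w\log(N/w)}$ short of its quota.*

*Remark 3:* For large $N$, this matches Theorem 1 up to a constant when $\log N\le w\le N^{0.99}$. Taking $w=\lfloor cN\rfloor$ gives lag $\Omega(\sqrt N)$ for all longer windows.

**Theorem 4.** *For every family there are feasible quotas and rewards with the following property. Any scheduler that guarantees $\Lambda(T)\le\rho/2-2$, even one that knows $g$, has total-throughput regret*
$$m\,\mathbb E[R_T]\ge\frac1{2N}\Big\lfloor\frac T{N+1}\Big\rfloor-\frac\rho4 .$$

*Remark 4:* For $T\ge\mathrm{poly}(N,K)$, Theorems 2 and 4 determine the worst-case lag needed for square-root regret on each family, up to $O(\log N\log T)$ and an additive constant. Both lower bounds are proved in Section VII-E.

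## VI. Conclusion and Future Work

Airtime guarantees for concurrent links can hold with certainty in every window, without slack and without worsening the leading regret bound of [1]. Three questions remain: the factor $\sqrt{\log N}$ for long windows, the additive regret term in Theorem 1, and the factor $\log T$ in Theorem 2. Our constants are large, and we have not evaluated the algorithm experimentally.

## VII. Appendix

### A. Rounding and Ordering

For $\lambda>0$ and $z\in\mathbb R^\nu$, let
$$\Phi(z)=\lambda^{-1}\log\sum_i2\cosh(\lambda z_i).$$
This function is convex, is at least $\|z\|_\infty$, and has $\Phi(0)=\lambda^{-1}\log2\nu$. Suppose that $\eta$ is a finitely supported random vector with mean zero and $\|\eta\|_\infty\le b$. Hoeffding's lemma gives $\mathbb E\,e^{\lambda\Phi(z+\eta)}\le e^{\lambda\Phi(z)+\lambda^2b^2/2}$. Hence some value of $\eta$ satisfies
$$\Phi(z+\eta)\le\Phi(z)+\lambda b^2/2.\tag{3}$$

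A *rounding* $x$ of $y$ replaces each coordinate by its floor or ceiling. Its *error* is $\|V(x-y)\|_\infty$.

**Lemma 1.** *Suppose that $y$ has at most $\nu$ non-integer coordinates.*

*(a) It has a rounding with error at most $\sqrt2\,\sigma$.*

*(b) If all fractional parts are below $2^{1-\ell}$, where $\ell\ge1$, it has a rounding with error at most $\sqrt8\,\sigma2^{-\ell/2}$.*

*Proof:* Divide the non-integer coordinates into $k$ groups, each with fractional parts summing to at most $1$. In each group, round up at most one coordinate, with probabilities equal to the fractional parts. Applying (3) group by group and optimizing $\lambda$ gives error at most $\sqrt{2k\log2\nu}$.

Singleton groups prove (a). For (b), if $2^{\ell-1}\le\nu$, use groups of size at most $2^{\ell-1}$, so that $k\le\nu2^{2-\ell}$. Otherwise round down, with error at most $\nu2^{1-\ell}\le\sqrt{\nu2^{1-\ell}}$. ∎

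A *timetable* for an integer vector $x\ge0$ is a path of states $(\tau,\xi)$ from $(0,0)$ to $(1,x)$. Each of its finitely many moves either increases $\tau$ continuously or adds one transmission to $\xi$. It thus orders the transmissions. The *offset* of a state is $V(\xi-\tau x)$, and the *deviation* of the timetable is the largest $\ell_\infty$ norm of an offset.

The triangle inequality gives two rules.

- **Merging.** Timetables for $x$ and $x'$, merged in order of $\tau$, give one for $x+x'$. Their deviations at most add.
- **Concatenation.** Let $0=X_0\le\dots\le X_J=x$ be integer vectors with $\|V(X_k-kx/J)\|_\infty\le E$. If every increment has a timetable of deviation at most $D$, then $x$ has one of deviation at most $D+E$.

**Lemma 2.** *If $x$ has $s$ nonzero coordinates, it has a timetable of deviation at most $10\sqrt{s\log2\nu}$, however large those coordinates are.*

*Proof:* Group the nonzero coordinates by $\lfloor\log_2x_A\rfloor$. Let the nonempty classes have exponents $e_1<e_2<\cdots$ and sizes $s_1,s_2,\dots$. Let $x^{(i)}$ be the restriction of $x$ to the first $i$ classes. Put $h_0=0$ and
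$$h_i=\lceil h_{i-1}/2\rceil+2+3s_i .$$
Summing this recurrence gives $\sum_ih_i\le11s$.

At stage $i$, divide $[0,1]$ into $2^{e_i}$ equal *cells*, and each cell into $h_i$ equal *ticks*. We construct a timetable for $x^{(i)}$ with two properties:

- Each transmission is assigned its own tick and occurs at an endpoint of that tick.
- Every offset has potential at most $\Phi(0)+\lambda\sum_{k\le i}(2h_k+s_k)$.

Start from the empty timetable. Each stage has three steps.

*Step 1: fix the cell boundaries.* At each boundary $\tau$, take a state of the previous timetable at time $\tau$, using the initial state at $0$ and the final state at $1$. Round $\tau x_A$ for the new coordinates one at a time, using (3). This raises $\Phi$ by at most $\lambda s_i/2$.

Across a cell, each new $\tau x_A$ increases by a number in $[1,2)$. Its rounded value therefore increases by an integer between $0$ and $3$. A closed cell meets at most $h_{i-1}/2+2$ old ticks. Thus consecutive boundary states are ordered and differ by at most $h_i$ transmissions.

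*Step 2: order each cell afresh.* Pad its transmissions with zero columns to obtain exactly $h_i$ items, one for each tick. The drift per tick is $u=Vx^{(i)}/(2^{e_i}h_i)$, which lies in $[0,1]^\nu$ by the count in Step 1. An item with column $v$ changes the offset over its tick by $v-u\in[-1,1]^\nu$.

If the next item is chosen uniformly from those remaining, the expected next offset lies between the current offset and the cell's final offset. Apply convexity and (3) with $b=2$. Some choice has potential at most $2\lambda$ above the larger of their potentials. Ordering the cell therefore adds at most $2\lambda h_i$ to the bound.

*Step 3: place each item within its tick.* If the tick starts at offset $z$, placing the item first or last gives the intermediate offset $z+v$ or $z-u$. These are the two points
$$z+\tfrac12(v-u)\pm\tfrac12(v+u).$$
Their midpoint is also the midpoint of the tick's two end offsets. By convexity and (3), one choice adds at most $\lambda/2$ to the bound. Convexity covers the remaining states.

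This completes the induction. The final deviation is at most $\lambda^{-1}\log2\nu+23\lambda s$. Optimizing $\lambda$ proves the lemma. The construction takes $O(s^2\nu\max_Ax_A)$ operations. ∎

**Lemma 3.** *If $x$ has fewer than $J^k$ nonzero coordinates, all at least $H$, it has a timetable of deviation at most $Ck\sigma$.*

*Proof:* We induct on $k$. For $k=0$, we have $x=0$.

A finite set of vectors contains a basis of its span in which every member has coefficients in $[-2,2]$, and such a basis can be found in polynomial time [11]. Let $\mathcal B$ be such a basis for the columns in the support of $x$. Let $\Gamma$ be the coefficient map. Thus $V\Gamma y=Vy$ for vectors $y$ on that support, and $\Gamma y$ is supported on $\mathcal B$. Write $x=x_{\mathcal B}+x'$, where $x_{\mathcal B}$ is the restriction to $\mathcal B$.

We split $x'$ into $J$ real vectors by repeated halving. Call a nonzero coordinate of a piece *whole* if it has never been divided, and *cut* otherwise. To halve a piece $z$, choose fractions $\theta_A\in[0,1]$ on its support so that:

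- the vector $(\theta_Az_A)_A$ has image $Vz/2$;
- the fractions on whole coordinates sum to half their number;
- the fractions on cut coordinates sum to half their number.

The choice $\theta=1/2$ is feasible, so there is a vertex solution with at most $\nu+2$ fractional entries. Split $z$ using $\theta$ and $1-\theta$. If $z$ has $s$ whole and $s'$ cut coordinates, each child has at most $s/2$ whole and $s'/2+\nu+2$ cut coordinates.

We obtain $x'=z_1+\dots+z_J$ with $z_i\ge0$ and $Vz_i=Vx'/J$. Each piece has fewer than $J^{k-1}$ whole coordinates and at most $2\nu+4$ cut coordinates. Put $Z_i=z_1+\dots+z_i$ and
$$Y_i=\lfloor Z_i\rfloor+\frac iJx_{\mathcal B}+\Gamma(Z_i-\lfloor Z_i\rfloor).$$
Then $VY_i=(i/J)Vx$, and $Y_i$ is integral outside $\mathcal B$. Round it to $X_i$ by Lemma 1(a). We have $X_0=0$ and $X_J=x$.

The increments $X_i-X_{i-1}$ are nonnegative outside $\mathcal B$. The fractional parts of $Z_i$ and $Z_{i-1}$ differ in at most $2\nu+4$ coordinates. Hence each increment on $\mathcal B$ is at least
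$$H/J-2(2\nu+4)-2=0 .$$

Each increment consists of the whole coordinates of $z_i$ and at most $3\nu+4$ other coordinates. Apply induction to the former and Lemma 2 to the latter. Merging and concatenation add $O(\sigma)$ to the deviation. ∎

Define the surplus $S(y)_a=\sum_{A\ni a}y_A-d_a\sum_Ay_A$. It is a linear function of $Vy$, and $\|S(y)\|_\infty\le2\|Vy\|_\infty$.

**Lemma 4.** *Suppose that $S(x_j)=s_j+S(o_j-o_{j-1})$, where $s_j\ge0$, $o_0=0$ and $\|Vo_j\|_\infty\le E$. Transmitting $x_1,x_2,\dots$ by timetables of deviation at most $D$ gives lag at most $4(D+E)$.*

*Proof:* At state $(\tau,\xi)$ of epoch $j$, the cumulative surplus is
$$\Big(\sum_{i<j}s_i+\tau s_j\Big)+S\big((1-\tau)o_{j-1}+\tau o_j\big)+S(\xi-\tau x_j).$$
The first term never decreases, and the remainder has norm at most $2(D+E)$. Compare the two ends of a window. ∎

### B. Analysis of the Learning Step

Let $G(p)=U(p^*)-U(p)$, which lies in $[0,1]$ on $\mathcal P$.

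**Lemma 5.** *Suppose that the counts of epoch $j$ are fixed before it starts, and that every $A$ with $n_jp_{j,A}\ge H$ is played at least $n_jp_{j,A}/2$ times. If $n_1\le CKH$, then*
$$n_j\,\mathbb E[G(p_j)]\le C\sqrt{K\beta n_j}+C\min(n_j,KH).$$

*Proof:* Put $Q_j(p)=\sum_Ap_A/p_{j,A}$. First-order optimality in Step 1 and concavity of $\hat U_j$ give, for all $p\in\mathcal P$,
$$\gamma_jQ_{j+1}(p)\le\gamma_jK+\hat U_j(p_{j+1})-\hat U_j(p).\tag{4}$$

Let $\delta_A\le1$ be the largest error in epoch $j$ among the estimated coefficients of $y_A$ in $U$. There is one such coefficient for $U_{\rm sum}$, and there are $N$ for $U_{\min}$. Let $Z_j$ be the maximum of $n_jp_{j,A}\delta_A^2$ over CTSs with $n_jp_{j,A}\ge H$, or zero if there are none. Hoeffding's inequality gives $\Pr(Z_j>z)\le2NKe^{-z}$, so $\mathbb E[Z_j]\le2\beta$.

The remaining CTSs have $p$-mass at most $HQ_j(p)/n_j$. By Cauchy–Schwarz and $\gamma_j\ge8H/n_j$,
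$$|\hat U_j(p)-U(p)|\le\sqrt{\frac{Z_jQ_j(p)}{n_j}}+\frac{HQ_j(p)}{n_j}\le\frac{\gamma_jQ_j(p)}4+\frac{2Z_j}{\gamma_jn_j}.\tag{5}$$

Define $\alpha_1=K$ and $\alpha_{j+1}=K+\alpha_j/2+4Z_j/(\gamma_j^2n_j)$. We claim that
$$Q_j(p)\le\alpha_j+2G(p)/\gamma_j\qquad\text{for all }p\in\mathcal P .$$
For $j=1$, this follows from (4) with $\hat U_0=0$. Assume it for $j$, substitute it in (5), and use the result in (4) at both $p$ and $p_{j+1}$. This gives
$$\gamma_jQ_{j+1}(p)+\tfrac12G(p_{j+1})\le\tfrac32G(p)+\gamma_j\alpha_{j+1}.\tag{6}$$
Since $\gamma_{j+1}\le\gamma_j$, the claim follows for $j+1$.

Now $\gamma_j^2n_j\ge\beta/K$ implies $\mathbb E[\alpha_j]\le18K$. Taking $p=p^*$ in (6) gives $\mathbb E[G(p_{j+1})]\le36K\gamma_j$. Together with $G\le1$ and $n_{j+1}=512n_j$, this proves the lemma after the first epoch. The first is covered by $n_1\le CKH$. ∎

### C. Proof of Theorem 1

We analyze all $L$ epochs as if they were completed and account for truncation at the end.

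*1) The plans are valid.* We prove by induction that, coordinatewise,
$$-b_j\le q_j\le b_j,\qquad f_j\ge y'_j\ge0,\qquad S(b_j)\ge0,\qquad S(f_j)\ge0.\tag{7}$$
For $i<j$, the definition of a level gives $|u_{i,\ell}|\le2^\ell y'_i\le2^\ell f_i$. Summing proves the first claim. Hence $y_j\ge n_jp_j$, Step 3 is feasible, and the second claim holds. The third holds because $b_j$ is a nonnegative combination of earlier $f_i$.

For the fourth, put $\Delta_j=y'_j-y_j$. Then $V\Delta_j=0$ and
$$f_j=n_jp_j+2b_j+\Delta_j,\tag{8}$$
so $S(f_j)=n_jS(p_j)+2S(b_j)\ge0$.

At the vertex in Step 3, at most $\nu$ coordinates lie strictly inside their intervals. Thus Lemma 1(b) applies to each level, and at most $\nu$ coordinates of $x_j$ lie in $(0,H)$. If $n_jp_{j,A}\ge H$, then $x_{j,A}\ge\lfloor y_{j,A}\rfloor\ge n_jp_{j,A}/2$. Also $n_1=O(N)$, so Lemma 5 applies.

*2) Long windows.* The loans outstanding after epoch $j$ are
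$$o_j=\sum_{i\le j}\ \sum_{\ell>j-i}u_{i,\ell}.$$
They satisfy $o_j-o_{j-1}=\sum_\ell u_{j,\ell}-q_j$, and therefore
$$x_j=n_jp_j+b_j+\Delta_j+o_j-o_{j-1}.\tag{9}$$
At most $\ell$ loans of level $\ell$ are outstanding. Lemma 1(b) gives
$$\|Vo_j\|_\infty\le\sqrt8\,\sigma\sum_{\ell\ge1}\ell\,2^{-\ell/2}\le24\sigma .$$

Since $J^\kappa>K$, Step 5 has deviation at most $C\kappa\sigma$. Apply Lemma 4 with $s_j=S(n_jp_j+b_j)$. Before shuffling, the lag is at most $\Lambda_0=C\kappa\sigma$.

*3) Short windows.* By (9), every epoch has at least $n_j-48\sigma\ge N$ slots, so the blocks in Step 6 exist. Suppose that a block of length $h$ serves link $a$ exactly $k_a$ times. Accept a permutation if, for every link and every subinterval $I$ of the block,
$$\#\{t\in I:a\in A_t\}\ge\frac{|I|}{h}k_a-\sqrt{2|I|\log2N}.\tag{10}$$
By Hoeffding's inequality for sampling without replacement, each condition fails with probability at most $(2N)^{-4}$. There are at most $2N^3$ conditions, so a trial succeeds with probability at least $1/2$.

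Because $k_a\ge d_ah-\Lambda_0$, a subinterval of length $w'<2N$ has shortfall at most
$$w'\Lambda_0/N+\sqrt{2w'\log2N}\le C\kappa\sqrt{w'\log N}.$$
Any window consists of at most two such pieces and a run of whole blocks. The run has shortfall at most $\Lambda_0$, and it is empty if the window is shorter than $N$. This proves the lag bound.

*4) Regret.* The definition of $b_j$ and (8) give
$$b_{j+1}=2f_j+2b_j=6b_j+2(n_jp_j+\Delta_j).$$
Solving this recurrence and summing (9), we obtain
$$\sum_jx_j=\sum_jc_j(n_jp_j+\Delta_j)+o_L.\tag{11}$$
By (2), the total length is within $24\sigma$ of $T+n_0$. It is therefore at least $T$, and truncation removes at most $2n_0$ slots.

The coordinates of $\Delta_j$ sum to zero, so the recurrence also gives $\|b_j\|_1\le n_j$. By (7), $\|y_j\|_1\le3n_j$. Hence $\|\Delta_j\|_1\le\min(KH,6n_j)$. Moreover, $\|o_L\|_1\le\nu L$.

Apply (1) and (11), using concavity, homogeneity and the Lipschitz property of $U$. With Lemma 5, this gives
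$$\mathbb E[R_T]\le C\sum_j6^{L-j}\Big(\sqrt{K\beta n_j}+(KH)^{2/3}n_j^{1/3}\Big)+\nu L+2n_0+\sqrt{2T\log N}.$$
Since $512^{1/3}=8>6$, both sums are bounded by a constant times their last terms. Finally,
$$(KH)^{2/3}n_L^{1/3}=\big(\sqrt{Kn_L}\big)^{2/3}(KH^2)^{1/3}\le\sqrt{Kn_L}+KH^2 .$$
The regret bound follows from $n_L\le T+n_0$, $KH^2\le CN^2K^{1+\varepsilon}$ and $\nu L\le C(N^2+\sqrt T)$. ∎

### D. Proof of Theorem 2

We use two published results. The hereditary discrepancy of a matrix $M$ is the maximum, over its column submatrices $M'$, of $\min_\chi\|M'\chi\|_\infty$, where $\chi$ has entries $\pm1$.

- Every real vector $y$ has a rounding $x$ with $\|M(x-y)\|_\infty$ at most the hereditary discrepancy of $M$ [12].
- For an $a\times b$ matrix, the hereditary discrepancy is at most $C\sqrt{\log2a\,\log2b}$ times its determinant bound [15].

Given $y$, first move to a vertex of $\{y':Vy'=Vy,\ \lfloor y\rfloor\le y'\le\lceil y\rceil\}$. Apply these results to the at most $\nu$ remaining fractional columns. Thus every $y$ has a rounding with error at most $h=C\rho\log N$, where we take $h\ge1$.

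To order an integer vector $x$, round $x/2$ and recurse on the two parts. While $\|x\|_1\ge4h$, each part has at most three quarters of the transmissions. Below that size, any timetable has deviation at most $4h$. Concatenation gives deviation $O(h\log(2+\|x\|_1))$.

Run Steps 1 and 7 with $H=1$, $n_j=512^{j-1}n_1$, $n_1\in[K,1024K]$ and $\sum_jn_j=T$. Let $x_j$ be the above rounding of $n_jp_j$, ordered as just described. The total length differs from $T$ by at most $L\min(h,K)$. Cut the excess or fill the gap arbitrarily.

Lemma 4, with $o_j=\sum_{i\le j}(x_i-n_ip_i)$, gives lag $O(h\log T)$, and filling adds at most $hL$. Equation (1) and Lemma 5 give regret $O(\sqrt{K\beta T}+KL)$. Since $L=O(1+\log(T/K))$, we have $KL=O(\sqrt{KT})$. ∎

### E. Proofs of the Lower Bounds

*Proof of Theorem 3:* Form $2w$ CTSs with independent incidence entries $M_{ai}\sim\mathrm{Bernoulli}(1/2)$. Set $d_a=\sum_iM_{ai}/(2w)$, so the uniform distribution is fair. A window of length $w$ has a count vector $x\in\mathbb Z_{\ge0}^{2w}$ with sum $w$. There are at most $8^w$ such vectors.

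For fixed $x$, the shortfall of link $a$ is
$$\sum_i(M_{ai}-\tfrac12)(\tfrac12-x_i).$$
At least $w$ entries of $x$ vanish. Choose $w$ of them. Their contribution is one quarter of a sum of $w$ independent signs. The remaining contribution is independent and symmetric, so it is nonnegative with probability at least $1/2$.

A sum of $w$ independent signs is at least $t$ with probability at least $c_1e^{-C_1t^2/w}$ for $0\le t\le w/4$, where $c_1,C_1$ are absolute constants. For sufficiently small $c$, the shortfall is therefore at least $c\sqrt{w\log(N/w)}$ with probability at least
$$\tfrac12c_1\sqrt{w/N}\ge3w/N .$$

The rows are independent. The probability that some $x$ leaves no link this short, or that some CTS is empty, is at most $8^we^{-3w}+2w2^{-N}<1$. A suitable family exists, and duplicate CTSs can be merged. ∎

*Proof of Theorem 4:* We may assume that $\Lambda_*=\rho/2-2\ge0$. Take a $k\times k$ submatrix $B$ attaining $\rho$, with column set $\mathcal G$. The lattice $B\mathbb Z^k$ has covolume $\rho^k$, so its $\ell_\infty$ covering radius is at least $\rho/2$. Thus some $z\in[0,1)^{\mathcal G}$ satisfies $\|B(x-z)\|_\infty\ge\rho/2$ for every integer $x$.

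Increase one coordinate of $z$ by at most $1$ to obtain a vector $y$ whose sum is an integer $w\in[1,N+1]$. Then
$$\|V(x-y)\|_\infty\ge\Lambda_*+1\qquad\text{for all }x\in\mathbb Z^{\mathcal G}.\tag{12}$$
Set $d_a=\sum_{A\ni a}y_A/w$, so that $y/w$ is fair. Give $A$ the total mean reward
$$1-\frac{|A|}{2N}-\frac12\,\mathbb I(A\notin\mathcal G)\in[0,1],$$
carried by any one of its links.

Let $S_a(t)$ be the cumulative surplus of link $a$, and let $F$ count the slots using a CTS outside $\mathcal G$. Comparison with $y/w$ gives
$$m\,\mathbb E[R_T]\ge\mathbb E\Big[\frac1{2N}\sum_aS_a(T)+\frac F2\Big].\tag{13}$$

Divide time into blocks of length $w$. At least $\lfloor T/w\rfloor-F$ of them use only $\mathcal G$. In each such block the first row of $V(x-y)$ vanishes, so (12) is attained at a link. The lag guarantee rules out a shortfall of that size. Some link therefore gains a surplus of at least $\Lambda_*+1$ during the block.

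That link began the block at most $\Lambda_*$ below its running maximum, so its running maximum rises by at least $1$. Every link also ends at most $\Lambda_*$ below its maximum. Hence
$$\sum_aS_a(T)\ge\lfloor T/w\rfloor-F-N\Lambda_* .$$
Substituting in (13) proves the theorem. ∎
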